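# Sampling by Parallel Scan: Exact Samples from Tensor Trains in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Every marginal of a tensor train (TT) distribution can be computed in polylogarithmic parallel time, yet its samples are drawn one coordinate after another. When the cores have negative or complex entries, as in Born machines, the best parallel time we know of with polynomial work is $\tilde O(\sqrt n)$ for $n$ coordinates. We prove that **exact sampling from every TT distribution is in $\mathsf{RNC}^3$**, with work nearly linear in $n$ and polynomial in the bond dimension. The sampler extends to all tensor networks of polynomial contraction width. If an inverse-polynomial error is allowed, sampling is in $\mathsf{RNC}^2$, which matches the known depth for marginals. Consequently, the entire output of a logarithmic-space quantum computation, or of a noiseless one-dimensional quantum circuit of logarithmic depth, can be sampled classically in depth $O(\log^2 n)$. The method is a parallel scan that stores each partial product as a short, random, positive combination of strings.

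## 1 Introduction

The classical reduction from sampling to counting fixes the coordinates in order, each according to its conditional marginal [5]. It takes $n$ rounds even when the marginals are in $\mathsf{NC}$. Anari, Hu, Saberi and Schild [2] raised the question of whether distributions that are counted by determinants can nevertheless be sampled in $\mathsf{RNC}$, and answered it for arborescences.

A general reduction cannot supply the answer. With only a counting oracle, some distributions need $\tilde\Omega(n^{1/3})$ rounds [3], and the best upper bound is $\tilde O(\sqrt n)$ [4]. We settle the question for distributions whose probabilities are *iterated matrix products*, that is, for tensor trains.

**Tensor trains.** This family contains hidden Markov models, weighted automata, Born machines and measured matrix product states. Nonnegative cores define a Markov chain, which can be sampled in parallel by pointer doubling [6]. Signed cores define no such chain, and the size of an equivalent hidden Markov model is not bounded by any function of the bond dimension [9]. The standard sampler is the sequential sweep of Ferris and Vidal [7], which remains in use [26]. Miller, Rabusseau and Terilla [8] parallelized the evaluation of these models, but their sampler is also sequential.

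Our starting point is the work of Marzouk, Bassan and Katz [1] on SHAP explanations. They compress an exponential sum against a TT distribution into a product of small matrices, and evaluate it by a parallel scan in $\mathsf{NC}^2$. That scan returns expectations and forgets the strings it sums over. We show that it can remember enough strings to return an exact sample.

**Contributions.**

1. **Exact sampling for general tensor networks.** Any contraction tree of polynomial width yields an exact sampler of polylogarithmic depth (Theorem 1).
2. **Exact sampling for TTs.** The problem is in $\mathsf{RNC}^3$. For fixed bond dimension, alphabet and precision, the circuit has size $\tilde O(n)$ and depth $O(\log^2 n)$ (Theorem 2). No mixing or conditioning assumption is needed.
3. **From TTs to other models.** The result covers Born machines, signed mixtures, sampling under regular constraints, and narrow or shallow quantum circuits (Theorem 3).
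4. **Sampling at the depth of counting.** Approximate sampling is in $\mathsf{RNC}^2$. With only a counting oracle, it takes $\lceil\log_2 n\rceil$ rounds (Theorem 4).

These results also answer a question about quantum simulation.

**Can a small quantum memory make sampling inherently sequential?** Quantum logspace decision problems lie in $\mathsf{NC}^2$ [10], but this controls only single output bits. Koenig and Tomamichel [11] recently gave a parallel simulation of *noisy, constant-depth* one-dimensional circuits. We obtain polylogarithmic depth for the whole output, both in logarithmic space and for *noiseless, logarithmic-depth* one-dimensional circuits (Corollary 1).

The main text gives the arguments in outline. Full proofs are in Appendices B–D.

## 2 Preliminaries

**Notation.** We write $[q]=\{1,\dots,q\}$. The restriction of a string $x$ to a set $C$ is $x_C$, and $\bar C$ is the complement of $C$. Powers of two may have negative exponents.

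**Complexity classes.** Circuits are Boolean, have bounded fan-in, and may read fair coins. A sampling problem is in $\mathsf{RNC}^k$ if it is solved by logspace-uniform circuits of polynomial size and depth $O(\log^k)$ in the input length.

**Samplers.** An *exact sampler* for $P$ outputs a failure symbol $\bot$ with probability at most $1/2$. Conditioned on not failing, its output has law exactly $P$ [5]. The failure symbol is unavoidable, because finitely many fair coins produce only dyadic probabilities. Running $k$ copies in parallel reduces the failure probability to $2^{-k}$. An *$\varepsilon$-sampler* has output law within total variation distance $\varepsilon$ of $P$.

## 3 Tensor Networks, Tensor Trains and Pools

### 3.1 Tensor networks

A tensor network (TN) consists of $n$ tensors, called cores, joined by bonds. Core $i$ also has one free index $x_i\in[q]$. Entries are integers of either sign with at most $L$ bits. Summing over all bond indices gives a number $T(x)$.

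For a set $C$ of cores, let $d(C)$ be the product of the dimensions of the bonds that leave $C$. For $y\in[q]^C$, contracting the cores of $C$ with free indices $y$ gives a vector $a_C(y)\in\mathbb Z^{d(C)}$. Thus

$$T(y,z)=\langle a_C(y),\,a_{\bar C}(z)\rangle .\tag{1}$$

A *contraction tree* is a rooted binary tree whose leaves are the cores. We write $C_v$ for the cores below a node $v$, and abbreviate $a_{C_v}$ and $x_{C_v}$ to $a_v$ and $x_v$. The *width* is $d=\max_v d(C_v)$. Each entry of $a_v$ is a sum of at most $d$ products of entries from the two children.

We assume $n,q,d\ge2$ and put $N=nqdL$. The notation $\tilde O$ hides powers of $\log N$.

### 3.2 Tensor trains

A TT of bond dimension $r$ has the form

$$T(x)=G^{(1)}_{x_1}G^{(2)}_{x_2}\cdots G^{(n)}_{x_n}.$$

The matrices have at most $r$ rows and columns. The first factor is a row and the last is a column. Recursive bisection of $[n]$ gives a contraction tree of height $\lceil\log_2n\rceil$ and width at most $r^2$.

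### 3.3 Pools

A *pool* at a node $v$ is a function $w:[q]^{C_v}\to\mathbb R_{\ge0}$. It is stored as the list of strings $y$ of nonzero weight, together with $w(y)$ and $a_v(y)$. The *product* of two sibling pools gives $(y,y')$ the weight $w(y)w'(y')$.

Let a pool have strings $y_1,\dots,y_M$, and put $b_j=w(y_j)a_v(y_j)$. A *thinning* multiplies each $w(y_j)$ by a random $\lambda_j\ge0$. We call it *$\gamma$-balanced* if, conditioned on all earlier choices:

- $\mathbb E\lambda_j=1$ for every $j$;
- for every outcome there is a vector $\lambda^*$ with $\sum_j\lambda^*_jb_j=\sum_jb_j$ and $\lambda_j\le(1+\gamma)\lambda_j^*$ for all $j$.

## 4 Exact Parallel Sampling for TNs: A General Framework

> **TN Sampling (Problem Statement).** Given a TN with $T(x)\ge0$ for all $x$ and $Z=\sum_xT(x)>0$, draw a sample from $P=T/Z$.

A *scan* starts with weight $1$ on every symbol at every leaf and moves up the tree. At each node it forms the product of the children's pools and thins it.

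**Proposition 1.** *If a scan makes at most $t$ thinnings, all $\gamma$-balanced, then its root pool satisfies $\mathbb E\,w(x)=1$ for every $x$. Moreover, for every outcome,*

$$\sum_xw(x)T(x)\le(1+\gamma)^tZ .$$

This turns the scan into a sampler. Let $\Lambda$ be a fixed upper bound on the sum, and output $x$ with probability $w(x)T(x)/\Lambda$. The overall probability of $x$ is then exactly $T(x)/\Lambda$.

**Algorithm 1 (Sampling by parallel scan).** Let $m$ be the least power of two that is at least $256\max(d,q)$. Let $\eta$ be the largest power of two that is at most $1/(128n)$.

1. Give each leaf the pool with weight $1$ on all $q$ symbols.
2. Process the tree level by level. At each node, form the product pool and thin it by Lemma 2 until at most $m^8$ strings remain.
3. Compute $Z$, and let $\Lambda$ be the power of two in $[2Z,4Z)$.
4. Output each root string $x$ with probability $w(x)T(x)/\Lambda$. With the remaining probability, output $\bot$.

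Sparse balanced thinnings exist by Carathéodory's theorem. The polytope

$$\Big\{\lambda\ge0:\ \sum_j\lambda_jb_j=\sum_jb_j,\ \sum_j\lambda_j=M\Big\}$$

contains the all-ones vector, and its vertices have at most $d+1$ nonzero entries. However, the usual procedure for finding a vertex removes coordinates one at a time. We construct a thinning in parallel in two steps.

**Step 1: Finding the important strings.** For positive weights $\pi$, let $Q(\pi)=\sum_jb_jb_j^\top/\pi_j$. The following one-sided $\ell_1$ Lewis weights [27] come from four steps of the Cohen–Peng iteration [13].

**Lemma 1.** *Let $b_1,\dots,b_M$ span $\mathbb R^{d'}$, where $d'\le d$ and $M\le m^{16}$. Using four matrix inversions, one can compute powers of two $\pi_j\in[1/M,1]$ such that*

$$b_j^\top Q(\pi)^{-1}b_j\le\pi_j^2\quad\text{for all }j,\qquad\sum_j\pi_j\le m^2/16 .$$

**Step 2: Splitting the pool into equal parts.** We share the important strings among $m$ classes and distribute the others by hashing. The classes then have nearly equal vector sums. Small transfers between neighboring classes on a cycle make the sums equal.

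**Lemma 2.** *Let $b_1,\dots,b_M\in\mathbb Z^d$ have $B$-bit entries, where $m^8<M\le m^{16}$. One can deterministically compute nonnegative vectors $\lambda^{(1)},\dots,\lambda^{(m)}$ such that:*

1. *choosing one uniformly is a $4\eta$-balanced thinning;*
2. *each has at most $5M/m$ nonzero entries;*
3. *all entries are multiples of $\eta$ and are at most $m$.*

*The depth is $O(\log m\log(mB)+\log(1/\eta))$, and the size is $B\cdot\mathrm{poly}(m,\log B,\log(1/\eta))$.*

**Theorem 1.** *Fix the shape of a TN and a contraction tree of width $d$. There is an exact sampler, taking the core entries as input, of*

$$\text{depth }\ O\big(\log n\cdot\log(dq)\cdot\log N\big)\qquad\text{and size }\ \tilde O(nL)\cdot\mathrm{poly}(d,q).$$

*Proof sketch.* The tree can be rebalanced to height $O(\log n)$ at the cost of squaring its width. Each node needs at most sixteen thinnings, so Proposition 1 bounds the root sum by $2Z$. Numbers at a node with $k$ cores have $\tilde O(kL)$ bits, so each level has nearly linear size. See Appendix B.

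## 5 Exact Sampling for TTs and Other Models

### 5.1 Tensor trains

**Theorem 2.** *Exact sampling from TT distributions is in $\mathsf{RNC}^3$. For bond dimension $r$, the circuit has depth $O(\log n\cdot\log(rq)\cdot\log N)$ and size $\tilde O(nL)\cdot\mathrm{poly}(r,q)$.*

*Proof.* Apply the construction of Theorem 1 to the bisection tree, which needs no rebalancing. The circuit depends only on $(n,q,r,L)$ and is assembled from uniform arithmetic circuits. ∎

### 5.2 Other generative models

A *locally purified state* has

$$T(x)=\sum_{k_1,\dots,k_n}\big|A^{(1)}_{x_1k_1}\cdots A^{(n)}_{x_nk_n}\big|^2$$

with complex matrices $A$. A *Born machine* is the case without the indices $k_i$. Our quantum circuits start in the all-zero state. Their operations are gates, measurements and resets on at most two qubits.

**Theorem 3.** *Suppose all parameters have rational real and imaginary parts. Exact sampling is in $\mathsf{RNC}^3$ for:*

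1. *Born machines and locally purified states;*
2. *signed mixtures of product distributions that are pointwise nonnegative;*
3. *the measurement record of $n$ operations on $O(\log n)$ qubits;*
4. *the output of a nearest-neighbor unitary circuit of depth $O(\log n)$ on a line of $n$ qubits;*
5. *any of these, conditioned on acceptance by a given deterministic finite automaton, provided acceptance has positive probability.*

*Proof sketch.* Each model converts in parallel to a signed TT of polynomial bond dimension. See Appendix C.

## 6 A Finer Analysis of Depth: Sampling as Fast as Counting

The third logarithm in Theorem 2 comes from matrix inversion. If a small error is allowed, marginal probabilities alone can guide the thinning. A *counting oracle* returns $\Pr_{x\sim P}[x_C=y]$ for any $C$ and $y$.

**Theorem 4.** *Let $P$ be a TT distribution of bond dimension at most $r$, and let $0<\varepsilon<1$.*

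1. ***Oracle access.*** *Given $r$ and a counting oracle, there is an $\varepsilon$-sampler that uses $\lceil\log_2n\rceil$ rounds and $\mathrm{poly}(n,q,r,1/\varepsilon)$ queries.*
2. ***Explicit cores.*** *There is a uniform $\varepsilon$-sampler of depth $O(\log n\cdot\log(N/\varepsilon))$ and size $\mathrm{poly}(N/\varepsilon)$. In particular, sampling with inverse-polynomial error is in $\mathsf{RNC}^2$.*

*Proof sketch.* Keep each string independently, with probability proportional to its weight times its marginal. By low rank, no conditioning can make a typical substring more than polynomially likelier. This bounds the variance of the root sum over typical strings. See Appendix D.

**Corollary 1.** *For arbitrary gates, whose entries are supplied to logarithmically many bits in the circuit size and $1/\varepsilon$, the following have classical $\varepsilon$-samplers:*

1. *the measurement record of $n$ operations on $s$ qubits;*
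2. *the output of a nearest-neighbor unitary circuit of depth $s$ on a line of $n$ qubits.*

*In both cases the depth is $O(\log n\cdot(s+\log(n/\varepsilon)))$ and the size is $\mathrm{poly}(n,2^s,1/\varepsilon)$.*

**A barrier to smaller depth.** Take a directed graph on $n$ vertices and add a loop at the target. Give weight $9$ to each $n$-step walk from the source to the target, and weight $1$ to one dummy string. This is a TT of bond dimension at most $n+1$, and one sample with error $1/10$ decides reachability with bounded error. Depth $o(\log^2N)$ at polynomial size in Theorem 4 would therefore give randomized circuits of depth $o(\log^2n)$ for directed reachability.

## 7 Limitations and Future Work

The polynomial in the bond dimension has large degree, and we have not optimized it. The results classify the complexity of the problem and do not claim a practical speedup. We do not know whether *exact* sampling is in $\mathsf{RNC}^2$ for unbounded bond dimension. The variable order or contraction tree must be given. Determinantal point processes and planar perfect matchings can have superpolynomial contraction width, so they are not covered.

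## 8 Conclusion

Tensor train distributions can be sampled exactly in polylogarithmic time, with work nearly linear in their length. The proof reuses the scan that computes their expectations. The rest of the network sees a block only through one short vector. A random pool that preserves this vector, and is unbiased on every string, can therefore replace the whole block.

# Appendix

Appendix A discusses the origins of the techniques. Appendix B proves Proposition 1, Lemmas 1 and 2, and Theorem 1. Appendix C proves Theorem 3. Appendix D proves Theorem 4 and Corollary 1.

## A Extended Related Work

**Sparsifying product domains.** Karger and Koller [16] build small sample spaces in $\mathsf{NC}$ that approximately satisfy given constraints. Bhattacharyya, Cormode, Fu and Meel [12] estimate total variation distances by compositional sparsification with Lewis weights, including on trees. Their reduced domains are the closest precedent for our pools. Their guarantee is a randomized approximation of norms. Exact sampling with nearly linear work needs two further properties: a bound that holds for every outcome, and a pool size independent of $n$.

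**Preserving moments.** Unbiased selection under linear balance constraints is the cube method of survey sampling [14]. Repeated Carathéodory reduction is known as recombination [15]. We add its use inside a tensor contraction to obtain exact samples, and the parallel construction of Lemma 2. The search over a pairwise independent family follows Luby [22].

**Particle methods.** The algorithm of Theorem 4 is a form of divide-and-conquer sequential Monte Carlo [17, 18]. Its variance expansion is of the kind used in [19]. Lemma 4 is the barycentric spanner argument [20], which has also been used to learn low-rank sequence models [21]. Here the rank replaces the usual assumption of bounded importance weights.

## B Exact Sampling for General TNs

### B.1 Proof of Proposition 1

Each thinning uses fresh randomness, so we may list the operations in a bottom-up order. At any moment, the nodes that hold pools partition the cores. Define

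$$W(x)=\prod_vw_v(x_v),\qquad Y=\sum_xW(x)T(x),$$

where the product is over those nodes. Initially $W\equiv1$ and $Y=Z$. Forming a product pool changes neither quantity.

Consider a thinning at $v$. A nonzero $W(x)$ is multiplied by a factor of conditional mean $1$. Hence $\mathbb EW(x)=1$ throughout.

Let $W'(z)$ be the product of the other pools' weights, and put $c=\sum_zW'(z)a_{\bar C_v}(z)$. By (1),

$$\langle b_j,c\rangle=w_v(y_j)\sum_zW'(z)T(y_j,z)\ge0,\qquad Y=\sum_j\langle b_j,c\rangle .$$

Since these terms are nonnegative, the new value of $Y$ satisfies

$$\sum_j\lambda_j\langle b_j,c\rangle\le(1+\gamma)\Big\langle\sum_j\lambda_j^*b_j,\ c\Big\rangle=(1+\gamma)Y .$$

At the end, $W$ is the root pool. ∎

### B.2 Proof of Lemma 1

Put $\varphi_j(\pi)=(b_j^\top Q(\pi)^{-1}b_j)^{1/2}$. We maintain powers of two that satisfy

$$\max(\varphi_j(\pi),1/M)\le\pi_j\le1 .\tag{2}$$

This holds for $\pi\equiv1$, because then $Q(\pi)\succeq b_jb_j^\top$.

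Given $\pi$, let $\pi'_j$ be the least power of two that is at least $\max(\varphi_j(\pi),1/M)$. It is found by comparing squares. By (2), $\pi'\le\pi$. Thus $Q(\pi')\succeq Q(\pi)$, and so $\varphi(\pi')\le\varphi(\pi)\le\pi'$. Hence (2) is preserved.

Let $S=\sum_j\pi_j\ge1$ and $S'=\sum_j\pi'_j$. We have

$$\sum_j\varphi_j(\pi)^2/\pi_j=\operatorname{tr}\big(Q(\pi)^{-1}Q(\pi)\big)\le d.$$

By Cauchy–Schwarz,

$$S'\le2\sum_j\varphi_j(\pi)+2\le2\sqrt{dS}+2\le4\sqrt{dS}.$$

Equivalently, $S'/(16d)\le(S/(16d))^{1/2}$. Starting from $S=M$, four steps give

$$S\le16d\,M^{1/16}\le16dm\le m^2/16. \qquad ∎$$

### B.3 Proof of Lemma 2

Keep a maximal linearly independent set of rows of the matrix $[b_1\cdots b_M]$. Every linear relation among the shortened vectors also holds for the original ones. We may therefore assume that the $b_j$ span their space. If that space has dimension zero, the vectors and matrices below are empty and the argument is unchanged.

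Take $\pi$ from Lemma 1, and write $Q=Q(\pi)$ and $\|b\|_*=\|Q^{-1/2}b\|_2$. Then $\|b_j\|_*\le\pi_j$.

Call $j$ *heavy* if $\pi_j>\tau:=1/(16m^5)$, and *light* otherwise. There are at most $m^7\le M/m$ heavy indices.

**Choosing the classes.** For light $j$, define a vector in a Euclidean direct sum, with the Frobenius norm on the middle part:

$$z_j=\Big(Q^{-1/2}b_j,\ \ Q^{-1/2}b_jb_j^\top Q^{-1/2}/\pi_j,\ \ 1/M\Big).$$

Then $\|z_j\|^2\le2\pi_j^2+M^{-2}$. For $g:[M]\to[m]$, put

$$\Psi(g)=\sum_{l=1}^m\Big\|\sum_{j\text{ light}}\big(\mathbf 1[g(j)=l]-\tfrac1m\big)z_j\Big\|^2 .$$

Take a family of $\mathrm{poly}(m)$ functions whose values are uniform and pairwise independent, such as the affine Toeplitz maps over $\mathbb F_2$. The cross terms vanish on averaging over the family, so

$$\mathbb E_g\Psi(g)\le\sum_{j\text{ light}}\|z_j\|^2\le2\tau\cdot\frac{m^2}{16}+\frac1M\le\frac1{64m^3}.$$

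Test all members in parallel, and fix the first one with $\Psi(g)\le1/(64m^3)$.

Set $\theta_{lj}=1/m$ for heavy $j$, and $\theta_{lj}=\mathbf 1[g(j)=l]$ for light $j$. Thus $\sum_l\theta_{lj}=1$. Define

$$\sigma=\sum_jb_j,\qquad e_l=\sum_j\theta_{lj}b_j-\frac\sigma m,\qquad Q_l=\sum_j\theta_{lj}\frac{b_jb_j^\top}{\pi_j}.$$

Heavy indices contribute nothing to $e_l$ or to $Q_l-Q/m$. Since $\sqrt{\Psi(g)}\le1/(2m)$, the three parts of $\Psi$ give:

- $\sum_l\|e_l\|_*\le\sqrt{m\Psi(g)}\le1/(8m)$;
- $Q_l\succeq Q/(2m)$ for every $l$;
- every class contains at most $2M/m$ light indices.

**Equalizing the sums.** Read class indices modulo $m$. Since $\sum_le_l=0$, the partial sums $R_l=e_1+\dots+e_l$ satisfy $R_l-R_{l-1}=e_l$ around the whole cycle. Put

$$F_l=\frac{R_{l-1}+R_l}2,\qquad f_{lj}=\frac{b_j^\top Q_l^{-1}F_l}{\pi_j}.$$

By the definition of $Q_l$,

$$\sum_j\theta_{lj}f_{lj}b_j=F_l.\tag{3}$$

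We have $Q_l^{-1}\preceq2mQ^{-1}$ and $\|F_l\|_*\le1/(8m)$. Cauchy–Schwarz therefore gives

$$|f_{lj}|\le2m\,\|b_j\|_*\|F_l\|_*/\pi_j\le1/4.$$

Now define

$$\lambda^{*(l)}_j=m\,\theta_{lj}\big(\tfrac12+f_{lj}\big)+m\,\theta_{l+1,j}\big(\tfrac12-f_{l+1,j}\big).\tag{4}$$

Using (3) and $F_{l+1}-F_l=(e_l+e_{l+1})/2$, we get

$$\sum_j\lambda_j^{*(l)}b_j=m\Big(\frac\sigma m+\frac{e_l+e_{l+1}}2+F_l-F_{l+1}\Big)=\sigma .$$

**Rounding.** Replace each $f_{lj}$ by a multiple $\tilde f_{lj}$ of $\eta$ within distance $\eta$. Define $\lambda^{(l)}$ by (4) with $\tilde f$ in place of $f$. Since $\frac12\pm f_{lj}\ge\frac14$,

$$0\le\lambda_j^{(l)}\le(1+4\eta)\lambda_j^{*(l)} .$$

Each $\tilde f_{lj}$ occurs once with each sign, so

$$\frac1m\sum_l\lambda_j^{(l)}=\sum_l\theta_{lj}=1$$

holds exactly, whatever the rounding. This proves item 1. It also proves item 3, because $m\theta_{lj}$ is an integer.

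The support of $\lambda^{(l)}$ lies in the heavy indices and two light classes. Its size is at most $M/m+4M/m$, which proves item 2.

**Complexity.** We use two standard results.

- Integers with $B$ bits can be multiplied in depth $O(\log B)$ and size $B\,\mathrm{polylog}B$ [24].
- The characteristic polynomial of a $d\times d$ matrix can be computed without division in $O(\log d)$ stages of polynomially many matrix products [23].

The characteristic polynomial gives the determinant and the adjugate. For a Gram matrix it also gives the rank. Independent rows are selected by computing the ranks of all initial sets of rows in parallel.

The construction makes a constant number of successive calls to these routines: row selection, Lemma 1, inversion of $Q$, and simultaneous inversion of the $Q_l$. The matrices $Q(\pi)$ and $mQ_l$ are integral. No square roots are needed to evaluate $\Psi$, because

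$$\langle z_i,z_j\rangle=c_{ij}+\frac{c_{ij}^2}{\pi_i\pi_j}+\frac1{M^2},\qquad c_{ij}=b_i^\top Q^{-1}b_j .$$

All integers involved have $B\cdot\mathrm{poly}(m)$ bits. To round $f_{lj}$, keep the leading $O(\log(1/\eta))$ bits of its denominator and the corresponding bits of its numerator, and divide these short numbers. The stated depth and size follow. ∎

### B.4 Rebalancing the tree

**Lemma 3.** *A TN with a contraction tree of width $d$ has one of width at most $d^2$ and height $O(\log n)$.*

*Proof.* *Raking* a leaf $\ell$ deletes it and its non-root parent $p$, and attaches its sibling $s$ to the parent of $p$. By [25], a binary tree reduces to its root and two leaves in $O(\log n)$ rounds of rakes, with distinct and nonadjacent parents in each round.

For a surviving non-root node $s$, consider the children of its current parent in the original tree. Let $s^+$ be the one whose subtree contains $s$. We maintain a new contraction tree on the set $H_s=C_{s^+}\setminus C_s$, which is initially empty.

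When $\ell$ is raked, we make three merges, skipping empty sets:

$$\{\ell\}\cup H_\ell=C_{\ell^+},\qquad C_{\ell^+}\cup H_s=C_p\setminus C_s,\qquad(C_p\setminus C_s)\cup H_p=C_{p^+}\setminus C_s .$$

The last set is the new $H_s$. At the end, we form $C_{\ell^+}$ for both remaining leaves and merge the two sets.

Each round adds at most three to the height. Every set formed is some $C_u$, or some $C_u\setminus C_{u'}$ with $C_{u'}\subset C_u$. A bond that leaves the latter set leaves $C_u$ or $C_{u'}$. Hence the width is at most $d^2$. ∎

### B.5 Proof of Theorem 1

Apply Lemma 3, and run Algorithm 1 on the new tree with its width.

**Correctness.** A product pool has at most $m^{16}$ strings. Each thinning multiplies its size by at most $5/m\le m^{-1/2}$, so sixteen thinnings per node suffice. Before applying Lemma 2, we multiply all the $b_j$ by a common power of two to make them integral.

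By Proposition 1, the root pool always satisfies

$$\sum_xw(x)T(x)\le(1+4\eta)^{16n}Z\le e^{1/2}Z<\Lambda .$$

All the numbers $w(x)T(x)$ are multiples of $\eta^{16n}$. Lay them out as consecutive half-open intervals in $[0,\Lambda)$. Use fair coins to draw a uniform multiple of $\eta^{16n}$ in this range, and output the string whose interval contains it. This implements step 4 exactly.

The value of $\Lambda$ does not depend on the coins, so

$$\Pr[\text{output }x]=\frac{\mathbb E[w(x)]\,T(x)}\Lambda=\frac Z\Lambda\,P(x).$$

The success probability $Z/\Lambda$ exceeds $1/4$. Run three independent copies and return the first success. The failure probability is then below $(3/4)^3<1/2$.

**Complexity.** Consider a node with $k$ cores. The entries of $a_v(y)$ have $O(k(L+\log m))$ bits. The weights are multiples of $\eta^{16k}$ and are at most $m^{16k}$. Hence Lemma 2 applies with

$$B=O\big(k(L+\log(nm))\big).$$

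The pool size and the rank take only $\mathrm{poly}(m)$ values. The circuit contains one subcircuit for each choice and selects among them. Forming products and compacting lists fit within the bounds of Lemma 2.

Each node thus costs depth $O(\log m\log N)$ and size $\tilde O(kL)\,\mathrm{poly}(m)$. The values of $k$ on one level sum to at most $n$, and there are $O(\log n)$ levels. The number $Z$ is computed on the same tree after summing out each free index. Since $m=O(d^2q)$, the bounds follow. ∎

## C Reductions from Other Models

We prove Theorem 3. A complex TT with real values becomes a real TT with twice the bond dimension. Replace each entry $\alpha+i\beta$ by the block

$$\begin{pmatrix}\alpha&-\beta\\ \beta&\alpha\end{pmatrix}$$

and read the top-left entry of the product. Clearing denominators separately in each core does not change $P$. It therefore suffices to give complex TTs.

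1. **Locally purified states.** Use the cores $\sum_kA^{(i)}_{xk}\otimes\overline{A^{(i)}_{xk}}$. The bond dimension is squared.
2. **Signed mixtures.** Use diagonal cores with one diagonal position per component. Absorb the mixture coefficients into the first core.
3. **Circuits on $s$ qubits.** Operation $i$ with outcome $a$ is a linear map $\Phi_{i,a}$ on density matrices. Gates and resets have one dummy outcome. A record $x$ has probability $\operatorname{tr}\big(\Phi_{n,x_n}\circ\dots\circ\Phi_{1,x_1}(|0\rangle\langle0|)\big)$. This is a TT of bond dimension $4^s$.
4. **Circuits of depth $s$ on a line.** Write each two-qubit gate as $\sum_{a,b\in\{0,1\}}|a\rangle\langle b|\otimes U_{ab}$. At most $s$ gates cross any cut, so the output is a Born machine of bond dimension at most $4^s$. Each core entry is an entry of a product of $O(s)$ matrices of size $2\times2$.
5. **Regular constraints.** Tensor each core slice with the automaton's transition matrix for that symbol. Attach the initial and accepting vectors at the ends.

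These conversions consist of sums and products of polynomially many rational numbers, and lie in $\mathsf{NC}^2$ when $s=O(\log n)$. Theorem 2 completes the proof. ∎

## D Sampling at the Depth of Counting

Use the bisection tree, and put $d=r^2$. Let $P_v$ be the marginal of $P$ on $C_v$. For a string $z$ on $\bar C_v$ of positive probability, let $P(\cdot\mid z)$ be the conditional law on $C_v$.

### D.1 Typical substrings

**Lemma 4.** *For each node $v$ there is a function $D_v\ge0$ with $\sum_yD_v(y)\le d$ and $P(y\mid z)\le D_v(y)$ for all $y$ and $z$.*

*Proof.* By (1), the vectors $P(\cdot\mid z)$ span a space of dimension at most $d$. Choose among them a basis of maximum volume. By Cramer's rule, every other such vector has coefficients in $[-1,1]$ in this basis. Let $D_v$ be the sum of the basis vectors, each of which is a probability distribution. ∎

Put $\rho=64nd/\varepsilon^2$. Call $y$ *typical at $v$* if $D_v(y)\le\rho P_v(y)$. The atypical strings have total $P_v$-mass at most $d/\rho$.

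Let $\mathcal G$ consist of the strings $x$ with $P(x)>0$ for which $x_v$ is typical at every internal node $v$. Then

$$\beta:=1-P(\mathcal G)\le nd/\rho=\varepsilon^2/64 .\tag{5}$$

Let $\mathcal A$ be a set of internal nodes whose sets $C_v$ are pairwise disjoint, and let $x\in\mathcal G$. Conditioning on an event outside $C_v$ gives a mixture of the laws $P(\cdot\mid z)$. The chain rule and Lemma 4 therefore give

$$\Pr_{x'\sim P}\big[x'_v=x_v\text{ for all }v\in\mathcal A\big]\le\prod_{v\in\mathcal A}\rho\,P_v(x_v).\tag{6}$$

The functions $D_v$ are used only in the analysis.

### D.2 Proof of Theorem 4

**The sampler.** Let $K=\lceil64n\rho/\varepsilon^2\rceil$. The leaves start with weight $1$ on every symbol. At an internal node $v$, form the product pool $u$ and query $P_v(y)$ for all its strings. Discard $y$ if $P_v(y)=0$. Otherwise, let $p(y)$ be the least power of two that is at least

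$$\min\{1,\ K\,u(y)P_v(y)\}.$$

Keep $y$ independently with probability $p(y)$, and give it weight $w_v(y)=u(y)/p(y)$.

At the root, lay out intervals of lengths $w(x)P(x)$, starting from $0$. Draw $U$ uniformly from $[0,1)$. Output the string whose interval contains $U$, or $\bot$ if there is none.

**First moments.** Sibling pools are independent. By induction, $\mathbb Eu(y)=\mathbb Ew_v(y)=1$ whenever $P_v(y)>0$. This has two consequences. Each internal pool has expected size at most $2K$, and each $x$ is output with probability at most $P(x)$. The total variation error therefore equals $\Pr[\bot]$.

**Second moments.** For strings of positive marginal, put $\kappa_v(y,y')=\mathbb E[w_v(y)w_v(y')]$. At a leaf, $\kappa_v=1$.

Distinct strings are kept independently, so $\kappa_v(y,y')=\mathbb E[u(y)u(y')]$ when $y\ne y'$. For a string in the product pool,

$$\mathbb E[w_v(y)^2\mid u]=\frac{u(y)^2}{p(y)}\le u(y)^2+\frac{u(y)}{KP_v(y)}.$$

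Hence, if $v$ has children $v_1$ and $v_2$,

$$\kappa_v(y,y')\le\kappa_{v_1}(y_{v_1},y'_{v_1})\,\kappa_{v_2}(y_{v_2},y'_{v_2})+\frac{\mathbf 1[y=y']}{KP_v(y)} .$$

Unrolling the recursion gives

$$\kappa_{\rm root}(x,x')\le\sum_{\mathcal A}\prod_{v\in\mathcal A}\frac{\mathbf 1[x_v=x'_v]}{KP_v(x_v)},$$

where $\mathcal A$ ranges over all sets of pairwise disjoint internal nodes, including the empty set.

Let $Y=\sum_{x\in\mathcal G}w(x)P(x)$, so that $\mathbb EY=1-\beta$. Multiply the last bound by $P(x)P(x')$ and sum over $x,x'\in\mathcal G$. By (6),

$$\mathbb EY^2\le\sum_{\mathcal A}(\rho/K)^{|\mathcal A|}\le(1+\rho/K)^n\le e^{\varepsilon^2/64}\le1+\varepsilon^2/32 .$$

Together with (5), this gives

$$\mathbb E(1-Y)^2\le\varepsilon^2/32+2\beta\le\varepsilon^2/16.$$

The root intervals have total length at least $Y$. Therefore $\Pr[\bot]\le\mathbb E|1-Y|\le\varepsilon/4$.

**Bounded resources.** Abort if an internal pool has more than $8nK/\varepsilon$ strings. The expected total size of these pools is at most $2nK$, so aborting has probability at most $\varepsilon/4$. Drawing $U$ with $O(\log(nK/\varepsilon))$ bits changes the output law by at most a further $\varepsilon/4$.

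The total error is below $\varepsilon$. Each level makes one round of polynomially many queries. This proves item 1.

**The circuit.** For each interval $C_v$, precompute the products of the matrices $\sum_aG^{(i)}_a$ to its left and to its right. Parallel scans do this in depth $O(\log n\log N)$, as in [1]. The integer $ZP_v(y)$ is obtained by multiplying these two vectors with the stored matrix $a_v(y)$.

Nonzero weights are powers of two and are at least $1$. A positive marginal is at least $1/Z$, so $p(y)\ge1/Z$. Thus all weights are at most $Z^n$, and all numbers have polynomially many bits. The exponent of $p(y)$ is found by parallel comparisons. A coin of bias $2^{-k}$ is the conjunction of $k$ fair coins.

Each level, including list compaction, has depth $O(\log(N/\varepsilon))$ and polynomial size. This proves item 2. ∎

### D.3 Proof of Corollary 1

Let $t$ be the number of quantum operations. Round each gate entry to $O(\log(t/\varepsilon))$ bits. The rounded operations remain completely positive, so the resulting tensor $\tilde T$ is nonnegative.

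Each operation changes by at most $\delta=\varepsilon/(8t)$ in diamond norm. A telescoping sum gives

$$\|\tilde T-P\|_1\le(1+\delta)^t-1\le\varepsilon/4.$$

After normalization, $\tilde T$ is within total variation distance $\varepsilon/4$ of $P$.

Constructions 3 and 4 of Appendix C produce its cores, with bond dimension $2^{O(s)}$, in depth $O(s+\log(n/\varepsilon))$. Apply Theorem 4 with error $\varepsilon/2$. ∎
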